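\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\Tsafe}{T_{\mathrm{safe}}}
\newcommand{\Tfree}{T_{\mathrm{free}}}

\title{The Price of Safety in Convex Optimization:\\ Small Margins, Boundary Starts, and Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe optimization algorithm learns unknown constraints from noisy measurements without ever querying a point that violates them. We determine how many extra queries this requires in convex first-order optimization. Suppose that the starting point satisfies $m$ constraints with margin $\beta$, and that some unknown point satisfies them with margin $\gamma$. For $G$-Lipschitz constraints, noise level $\sigma$ and failure probability $\delta$, safety has an additive cost of order $\big(G/\gamma+\sigma^2\log(m/\delta)/\gamma^2\big)\log(\gamma/\beta)$. In particular, a safe algorithm cannot start on the boundary. For $L$-smooth constraints the last logarithm saturates at $\log(L/\gamma)$. An algorithm can then start exactly on the boundary, stay feasible, and converge at the optimal accelerated rate. Our bounds cover every H\"older exponent between these two cases. For non-degenerate parameters they match up to universal constants, unless the last logarithm itself exceeds $m/\delta$.
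\end{abstract}

\section{Safe Optimization and Its Price}

Our task is to minimize a convex function $f$ over the points of a known convex set $X$ that satisfy convex constraints $g_1(x)\le0,\dots,g_m(x)\le0$. None of these functions is known. We learn about them by deploying a point and observing noisy values and subgradients there. Deployments have consequences, so we want the algorithm to be \emph{safe}: with high probability, every point it queries is feasible \citep{sui2015,usmanova2019}. Two margins describe how much room the algorithm has. It is handed a point at which all constraints are at most $-\beta$, and it is promised that somewhere all of them are at most $-\gamma$.

The usual route to safety is to certify a neighborhood of the current point. If the constraints are $G$-Lipschitz, then
\[
\max_i g_i(x)\le -b \quad\text{and}\quad \|x'-x\|\le b/G \qquad\Longrightarrow\qquad \max_i g_i(x')\le 0 .
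\]
One therefore samples at $x$ until the margin $b$ is known, moves inside the certified region, and repeats. For smooth convex problems, the log-barrier method of \citet{usmanova2024} reaches accuracy $\eps$ in $\tilde O(\eps^{-6})$ queries. \citet{usmanova2025} improve this to $\tilde O(\eps^{-4})$ for one constraint and $\tilde O(\eps^{-5})$ for several. Other feasible methods require linear constraints \citep{usmanova2019,fereydounian2020} or exact constraint measurements \citep{auslender2010,hutchinson2025}. If infeasible queries are allowed, $O(\eps^{-2})$ queries suffice \citep{lan2020,boob2023}, and so do $O(\eps^{-1/2})$ on smooth problems without noise \citep{zhang2022}.

These upper bounds leave open whether safety has any inherent cost. \citet{usmanova2024} call the gap to unrestricted methods the price of safety, and note that they know of no lower bound for safe convex optimization with unknown constraints. The question is sharpest when $\beta$ is small, since the certified neighborhood vanishes with the margin. Both of the general methods above assume $\beta>0$. Yet the natural requirement ``do no worse than the current system on any of $m$ metrics'' has $\beta=0$ by definition.

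We settle the question for first-order feedback. Let $X$ have diameter one, let $f$ vary by at most $B\ge\gamma$ over the feasible set, and put $\beps=\eps\gamma/B$. We show that the minimax numbers of queries with and without the safety requirement satisfy
\[
\Tsafe\asymp\Tfree+P .
\]
For the two most familiar classes, these quantities are as follows.
\begin{center}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{l|c|c}
 & $\Tfree$ & price of safety $P$\\ \hline
$G$-Lipschitz & $\dfrac{G^2}{\beps^2}+\dfrac{\sigma^2\log(m/\delta)}{\beps^2}$ & $\Big(\dfrac G\gamma+\dfrac{\sigma^2\log(m/\delta)}{\gamma^2}\Big)\log\dfrac\gamma\beta$\\
$L$-smooth & $\sqrt{\dfrac L{\beps}}+\dfrac{\sigma^2\log(m/\delta)}{\beps^2}$ & $\sqrt{\dfrac L\gamma}+\dfrac{\sigma^2\log(m/\delta)}{\gamma^2}\log\min\Big\{\dfrac\gamma\beta,\dfrac L\gamma\Big\}$
\end{tabular}
\end{center}
Corollary \ref{cor:main} gives the exact statement and its conditions. The price does not depend on $\eps$, but it can exceed $\Tfree$ by an arbitrarily large factor, and it is infinite for a non-smooth boundary start. On smooth problems without noise it is absorbed by $\Tfree$.

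Our upper bounds use one subroutine, which monitors its own safety and aborts before it can violate a constraint (Section \ref{sec:trial}). To leave the boundary, we arrange that each call either doubles the margin or improves a search direction that is shared by all scales (Section \ref{sec:escape}). The same subroutine then optimizes at the accelerated rate (Section \ref{sec:accel}). Our lower bounds on $P$ hold already in the plane: a safe algorithm must rule out a hidden wall at every distance from its starting point (Section \ref{sec:lower}).

\subsection{Notation and Definitions}

The set $X\subset\R^d$ is compact and convex. After rescaling, its Euclidean diameter is at most $1$. We write $g_0=f$, $g=\max_{1\le i\le m}g_i$ and $u^+=\max\{u,0\}$, the last applied to vectors coordinatewise. A point is feasible if $g(x)\le0$. We let $x^\star$ be a feasible minimizer of $f$ and $f^\star=f(x^\star)$.

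Let $\ell_i^z$ be the linearization of $g_i$ at $z$ given by the oracle's mean subgradient. We assume that for some $H>0$ and $\nu\in[0,1]$,
\begin{equation}\label{eq:holder}
0\le g_i(x)-\ell_i^z(x)\le H\|x-z\|^{1+\nu}\qquad(x,z\in X,\ 0\le i\le m).
\end{equation}
Convex functions with subgradients bounded by $G$ have $\nu=0$ and $H=2G$. Convex $L$-smooth functions have $\nu=1$ and $H=L/2$.

A query at $z$ returns a noisy value and subgradient of every $g_i$. Equivalently, it returns affine functions $\hat\ell_i=\ell_i^z+\xi_i$. Put $\|\xi_i\|=|\xi_i(z)|+\|\nabla\xi_i\|$, which bounds $|\xi_i|$ on $X$. Conditionally on the past, we assume
\begin{equation}\label{eq:noise}
\E[\xi_i]=0,\qquad \E\exp(\|\xi_i\|^2/\sigma^2)\le e .
\end{equation}
The noise may be dependent across $i$, and $\sigma=0$ means exact answers.

We are given $\xin\in X$ with $g(\xin)\le-\beta$. There is an unknown $\bar x\in X$ with $g(\bar x)\le-\gamma<0$, and $f(x)-f^\star\le B$ for all feasible $x$. By weakening parameters if necessary, we take $0\le\beta\le\gamma/2$, $H\ge2\gamma$, $B\ge\gamma$, $\eps\le B$ and $\delta\le1/2$. Algorithms may be randomized, and they know $X$ and these parameters. We count only queries.

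Let $\Tfree$ be the least query budget with which an algorithm outputs a feasible $x$ with $f(x)-f^\star\le\eps$, with probability at least $1-\delta$, on every instance in every dimension. Define $\Tsafe$ in the same way, with success also requiring every query to be feasible. Using the convention $1/0=\infty$, set
\begin{gather*}
\kappa=\frac H\gamma,\qquad \beps=\frac{\eps\gamma}B,\qquad K=\min\Big\{\log_2\frac\gamma\beta,\ \frac{\log_2\kappa}\nu\Big\},\\
N(a)=\Big(\frac Ha\Big)^{\frac2{1+3\nu}}+\frac{\sigma^2}{a^2}\log\frac m\delta,\qquad
P=\kappa^{\frac1{1+\nu}}\min\Big\{K,\frac1\nu\Big\}+K\,\frac{\sigma^2}{\gamma^2}\log\frac m\delta .
\end{gather*}
All constants hidden by $O$, $\Omega$ and $\Theta$ are universal. In particular they do not depend on $\nu$.

We need two standard facts about the noise. First, for real $\lambda$ and any $x\in X$ chosen before the answer is drawn,
\begin{equation}\label{eq:mgf}
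\E\, e^{\lambda\xi_i(x)}\le e^{\lambda^2\sigma^2}.
\end{equation}
This follows from Jensen's inequality, using $e^u\le u+e^{u^2}$ when $|\lambda|\sigma\le1$ and $\lambda u\le(\lambda^2\sigma^2+u^2/\sigma^2)/2$ otherwise. Second, Euclidean martingale differences $\zeta_t$ that conditionally satisfy $\E\exp(\|\zeta_t\|^2/\sigma^2)\le e$ obey
\begin{equation}\label{eq:vector}
\Prob\Big(\Big\|\sum_{t=1}^n\zeta_t\Big\|>\sqrt2\,(1+u)\,\sigma\sqrt n\Big)\le e^{-u^2/3}\qquad(u\ge0)
\end{equation}
\citep{juditsky2008}. Hence the average of $n$ answers at one point satisfies (\ref{eq:noise}) with noise level $O(\sigma/\sqrt n)$.

\section{Self-Certifying Trials}\label{sec:trial}

Our subroutine, which we call a trial, averages points $w_1,w_2,\dots$ with an anchor $x_0$ of weight $A$. The $w_t$ may be far outside the feasible set, and they are never queried. Their linearized constraint violations are recorded in virtual queues, as in \citet{yu2017}, and penalized by an exponential potential, as in \citet{sinha2024}. The update treats the linearized constraints implicitly, a device that \citet{zhang2022} use for exact oracles. The trial also computes a number $C_t$ that certifies the safety of its \emph{next} query.

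A trial has five parameters: a target margin $a\in(0,\gamma]$, an objective weight $\rho\in[0,1/10]$, an anchor weight $A>0$, a length $n\ge1$, and a failure probability $p\in(0,1)$. They determine
\begin{equation}\label{eq:params}
\alpha=\frac a{4000},\quad V=\alpha n,\quad \iota=\log\frac{6m}p,\quad s=\frac V\iota,\quad M=\Big(\frac H\alpha\Big)^{\frac2{1+3\nu}},\quad \mu=4\alpha\max\{M,n\}.
\end{equation}
We call the parameters \emph{admissible} if
\begin{equation}\label{eq:admissible}
A\ge M,\qquad HA^{-\nu}\le V,\qquad \sigma^2\iota\le\alpha^2n .
\end{equation}
The potential is $\Psi(q)=s\log\sum_{i=1}^m2\cosh(q_i^+/s)$ for $q\in\R^m$. It is convex and non-decreasing in each coordinate. Moreover, $\Psi(q)=\Psi(q^+)\ge\|q^+\|_\infty$ and $\Psi(0)=s\log(2m)\le V$. We write $A_t=A+t$, and $\hat\ell_t=(\hat\ell_{t,1},\dots,\hat\ell_{t,m})$ for the constraint part of the $t$th answer. The symbols $\ell_{t,i}$, $\xi_{t,i}$ and $\xi_t$ denote the corresponding means and noise.

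\begin{algorithm}[ht]
\caption{Trial}\label{alg:trial}
\begin{algorithmic}
\STATE {\bfseries Input:} Points $x_0,w_0\in X$ and parameters $a,\rho,A,n,p$.
\STATE $Q_0\gets0\in\R^m$ and $z_1\gets x_0$.
\FOR{$t=1$ {\bfseries to} $n$}
\STATE Query $z_t$ and receive $\hat\ell_{t,0}$ and $\hat\ell_t$.
\STATE $w_t\gets\argmin_{w\in X}\ \rho\,\hat\ell_{t,0}(w)+\Psi\big(Q_{t-1}+\hat\ell_t(w)+a\mathbf 1\big)+\frac\mu2\|w-w_{t-1}\|^2$.
\STATE $Q_t\gets\big(Q_{t-1}+\hat\ell_t(w_t)+a\mathbf 1\big)^+$.
\STATE $x_t\gets(A_{t-1}x_{t-1}+w_t)/A_t$ and $z_{t+1}\gets(A_tx_t+w_t)/A_{t+1}$.
\STATE $C_t\gets\|Q_t\|_\infty+\frac\mu2\sum_{r=1}^t\|w_r-w_{r-1}\|^2$.
\STATE If $C_t>10V$, \emph{abort} and return $(x_t,w_t)$.
\ENDFOR
\STATE The trial is \emph{completed}. Return $(x_n,w_n)$.
\end{algorithmic}
\end{algorithm}

The first inequality of the next lemma is the anytime online-to-batch inequality of \citet{cutkosky2019}; see also \citet{nesterov2015quasi}. Here it is combined with the look-ahead query of accelerated methods \citep{auslender2006,lan2012}. The second inequality extends it to the look-ahead point. Write $\Delta_t=\|w_t-w_{t-1}\|$.

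\begin{lemma}\label{lem:average}
For every executed step $t$ and every $0\le i\le m$,
\begin{align*}
A_tg_i(x_t)&\le Ag_i(x_0)+\sum_{r=1}^t\ell_{r,i}(w_r)+HA^{-\nu}\Big(1+\sum_{r=1}^t\Delta_r^{1+\nu}\Big),\\
A_{t+1}g_i(z_{t+1})&\le A_tg_i(x_t)+\ell_{t,i}(w_t)+4HA^{-\nu}.
\end{align*}
\end{lemma}
\begin{proof}
The function $\ell_{t,i}$ is affine and lies below $g_i$, so $A_t\ell_{t,i}(x_t)\le A_{t-1}g_i(x_{t-1})+\ell_{t,i}(w_t)$. By (\ref{eq:holder}),
\[
A_tg_i(x_t)\le A_{t-1}g_i(x_{t-1})+\ell_{t,i}(w_t)+HA_t^{-\nu}\|A_t(x_t-z_t)\|^{1+\nu}.
\]
The vector $A_t(x_t-z_t)$ equals $w_1-x_0$ for $t=1$ and $w_t-w_{t-1}$ for $t\ge2$. Summing gives the first claim.

Likewise, $A_{t+1}\ell_{t,i}(z_{t+1})\le A_tg_i(x_t)+\ell_{t,i}(w_t)$. The vector $A_{t+1}(z_{t+1}-z_t)=A_t(x_t-z_t)+(w_t-z_t)$ has norm at most $2$. Applying (\ref{eq:holder}) at $z_{t+1}$ gives the second claim.
\end{proof}

\begin{theorem}\label{thm:trial}
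Run Algorithm \ref{alg:trial} with admissible parameters, and fix $y\in X$ with $g(y)\le-a$. With probability at least $1-p$, conditionally on the history before the trial, the following hold.
\begin{enumerate}
\item[(i)] If $Ag(x_0)\le-31V$, then every query is feasible.
\item[(ii)] For every executed step $t$, we have $A_tg(x_t)\le Ag(x_0)-at+C_t+5V$.
\item[(iii)] For every executed step $t$,
\[
\rho\big(A_tf(x_t)-Af(x_0)-tf(y)\big)+\tfrac9{10}C_t+\tfrac\mu2\|w_t-y\|^2\le\tfrac\mu2\|w_0-y\|^2+4V .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin by controlling the noise, which we set to zero after an abort. Let $\Gamma_t=\Psi(Q_{t-1}+\xi_t(y))-\Psi(Q_{t-1})$. Since $Q_{t-1}\ge0$ and $\cosh(u^+)\le\cosh u$, inequality (\ref{eq:mgf}) gives, conditionally on the past,
\[
\E\,e^{\Gamma_t/s}\le\frac{\sum_i\E\cosh\big((Q_{t-1,i}+\xi_{t,i}(y))/s\big)}{\sum_i\cosh(Q_{t-1,i}/s)}\le e^{\sigma^2/s^2}.
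\]
The same bound holds with $\xi_{t,0}(y)$ or $-\xi_{t,i}(w_{t-1})$ in place of $\Gamma_t$. Apply the maximal inequality for non-negative supermartingales to any one of these $m+3$ sequences. Except with probability $e^{-\iota}$, all of its partial sums are at most $s\iota+n\sigma^2/s$, which is at most $2V$ by (\ref{eq:admissible}).

Next, by (\ref{eq:noise}) and Markov's inequality, each of the $m+1$ bounds
\[
\sum_{t=1}^n\|\xi_{t,i}\|^2\le\sigma^2(n+\iota)\le2\sigma^2n\iota\le2V^2
\]
fails with probability at most $e^{-\iota}$. The total failure probability is at most $(2m+4)e^{-\iota}\le p$. From now on we assume that all of these bounds hold.

Put $S_t=\frac\mu2\sum_{r\le t}\Delta_r^2$. As in \citet{nesterov2015universal}, we bound the H\"older remainder by a constant plus a quadratic. Since $H=\alpha M^{(1+3\nu)/2}$ and $A\ge M$,
\[
HA^{-\nu}\Delta_r^{1+\nu}\le\alpha(M\Delta_r^2)^{(1+\nu)/2}\le\alpha+\alpha M\Delta_r^2\le\alpha+\tfrac\mu4\Delta_r^2 .
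\]
Together with $HA^{-\nu}\le V$, this bounds the last term in the first inequality of Lemma \ref{lem:average} by $2V+S_t/2$. Also, since $\mu\ge4V$,
\[
-\sum_{r\le t}\xi_{r,i}(w_r)\le-\sum_{r\le t}\xi_{r,i}(w_{r-1})+\sum_{r\le t}\|\xi_{r,i}\|\Delta_r\le2V+\frac{2V^2}\mu+\frac{S_t}2\le3V+\frac{S_t}2 .
\]
Therefore, for $0\le i\le m$,
\begin{equation}\label{eq:observed}
A_tg_i(x_t)\le Ag_i(x_0)+\sum_{r\le t}\hat\ell_{r,i}(w_r)+S_t+5V .
\end{equation}
For $i\ge1$ the queue update gives $\sum_{r\le t}\hat\ell_{r,i}(w_r)\le Q_{t,i}-at$. This proves (ii).

Because $Q_{t-1}\ge0$, the update also gives $\hat\ell_{t,i}(w_t)\le Q_{t,i}$. As $\|\xi_{t,i}\|\le2V$, we get $\ell_{t,i}(w_t)\le C_t+2V$. Now (ii) and the second inequality of Lemma \ref{lem:average} yield
\[
A_{t+1}g(z_{t+1})\le Ag(x_0)+2C_t+11V .
\]
The point $z_{t+1}$ is queried only if $C_t\le10V$, and $z_1=x_0$. This proves (i).

Finally, $w_t$ minimizes a $\mu$-strongly convex function over $X$, and $\hat\ell_t(y)+a\mathbf 1\le\xi_t(y)$ coordinatewise. Hence
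\[
\rho\hat\ell_{t,0}(w_t)+\Psi(Q_t)+\tfrac\mu2\Delta_t^2+\tfrac\mu2\|w_t-y\|^2\le\rho\hat\ell_{t,0}(y)+\Psi(Q_{t-1})+\Gamma_t+\tfrac\mu2\|w_{t-1}-y\|^2 .
\]
Sum over the steps, using $\Psi(0)\le V$ and $\Psi(Q_t)+S_t\ge C_t$:
\[
\rho\sum_{r\le t}\big(\hat\ell_{r,0}(w_r)-\hat\ell_{r,0}(y)\big)+C_t+\tfrac\mu2\|w_t-y\|^2\le\tfrac\mu2\|w_0-y\|^2+3V .
\]
We have $\sum_{r\le t}\hat\ell_{r,0}(y)\le tf(y)+2V$. So by (\ref{eq:observed}), the sum on the left is at least $A_tf(x_t)-Af(x_0)-tf(y)-C_t-7V$. Claim (iii) follows because $\rho\le1/10$.
\end{proof}

\section{Leaving the Boundary}\label{sec:escape}

We now raise the margin from $\beta$ to $\gamma/4$ by repeated doubling. Solving a fresh optimization problem for each doubling would cost $K\cdot N(\gamma)$ queries. For Lipschitz constraints this includes a term $K\kappa^2$, whereas the right answer is $\kappa^2+K\kappa$.

To avoid this loss we run trials that are too short to be sure of completing. A completed trial updates $x$ and doubles its margin. An aborted trial updates only $w$, and we will see that it moves $w$ toward $\bar x$. The two outcomes resemble the serious and null steps of a bundle method. The point $\bar x$ is the same at every scale, so all aborted trials together cost no more than one optimization run.

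When $\nu>0$, a single feasible-direction step \citep{zoutendijk1960} lets us skip the smallest scales. Define $\tau=(4\kappa)^{-1/\nu}$ for $\nu>0$, and $\tau=0$ for $\nu=0$.

\begin{algorithm}[ht]
\caption{Margin Growth}\label{alg:escape}
\begin{algorithmic}
\STATE $x\gets\xin$, $w\gets\xin$, $b\gets\beta$, $j\gets0$.
\IF{$\beta<\tau\gamma/4$}
\STATE Query $\xin$ a total of $\Theta(1+\sigma^2\log(m/\delta)/\gamma^2)$ times, and average the answers to get $\bar\ell_1,\dots,\bar\ell_m$.
\STATE $v\gets\argmin_{v\in X}\max_i\bar\ell_i(v)$, \ $x\gets(1-\tau)\xin+\tau v$, \ $b\gets\tau\gamma/4$.
\ENDIF
\WHILE{$b<\gamma/4$}
\STATE $j\gets j+1$, \ $u\gets4b/\gamma$, \ $a\gets\gamma$, \ $p\gets\delta/(8j^2)$. Define $\alpha,\iota,M$ by (\ref{eq:params}).
\STATE $n\gets\big\lceil\max\{uM,\ (Hu^\nu/\alpha)^{1/(1+\nu)},\ \sigma^2\iota/\alpha^2\}\big\rceil$.
\STATE Run a trial from $(x,w)$ with $\rho=0$ and $A=n/u$, obtaining $(x',w')$.
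\STATE If it aborted, set $w\gets w'$. Otherwise set $x\gets x'$ and $b\gets2b$.
\ENDWHILE
\RETURN $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:escape}
Suppose $\beta>0$ or $\nu>0$. With probability at least $1-\delta/2$, Algorithm \ref{alg:escape} makes only feasible queries and returns $x$ with $g(x)\le-\gamma/4$, and its number of queries is
\[
O\Big(\kappa^{\frac2{1+3\nu}}+\kappa^{\frac1{1+\nu}}\min\Big\{K,\frac1\nu\Big\}+K\frac{\sigma^2}{\gamma^2}\log\frac{mK}\delta\Big).
\]
\end{theorem}
\begin{proof}
We maintain the invariant $g(x)\le-b$. Suppose the initial step is taken. By (\ref{eq:vector}), a suitable batch size ensures that with probability at least $1-\delta/4$ we have $|\bar\ell_i-\ell_i^{\xin}|\le\gamma/4$ on $X$ for all $i$. Comparing $v$ with $\bar x$ then gives $\ell_i^{\xin}(v)\le-\gamma/2$. By (\ref{eq:holder}) and $H\tau^\nu=\gamma/4$,
\[
g_i(x)\le(1-\tau)g_i(\xin)-\tau\gamma/2+H\tau^{1+\nu}\le-\tau\gamma/4 .
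\]
So the invariant holds when the loop starts.

The three terms in the definition of $n$ enforce the three conditions (\ref{eq:admissible}). Since $\sum_j\delta/(8j^2)\le\delta/4$, we may assume that the conclusions of Theorem \ref{thm:trial} hold in every trial with $y=\bar x$. We have $Ab=\gamma n/4\ge31V$, so by (i) the invariant makes each trial safe. If a trial is completed, then $C_n\le10V$, and (ii) gives
\[
(A+n)g(x')\le-Ab-\gamma n+15V\le-2b(A+n).
\]
The last step uses $Ab+2bn+15V\le(\frac14+\frac12+\frac{15}{4000})\gamma n\le\gamma n$. Thus the invariant is preserved.

If a trial aborts, then $C_t>10V$, and (iii) gives
\begin{equation}\label{eq:progress}
\|w-\bar x\|^2-\|w'-\bar x\|^2>\frac{10V}\mu=\frac{5n}{2\max\{M,n\}} .
\end{equation}
The left side is at most $1$. Hence $n<M$, and the decrease exceeds $n/M$. Completed trials do not change $w$. It follows that the lengths $n$ of all aborted trials sum to at most $M=O(\kappa^{2/(1+3\nu)})$. Each length is at least $\max\{1,\sigma^2/\alpha^2\}$, so the number $J$ of aborted trials is finite and satisfies $J\sigma^2/\alpha^2\le M$.

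It remains to count the queries in completed trials. The loop starts with $b=\max\{\beta,\tau\gamma/4\}$, and $\log_2(4/\tau)\le5\nu^{-1}\log_2\kappa$. So at most $5K$ trials are completed. Their values of $u$ are below $1$ and form a geometric sequence of ratio $2$. Summing over these trials,
\[
\sum uM\le2M,\qquad \sum\Big(\frac{Hu^\nu}\alpha\Big)^{\frac1{1+\nu}}=O\Big(\kappa^{\frac1{1+\nu}}\min\Big\{K,\frac1\nu\Big\}\Big).
\]
Rounding up adds at most $5K\le5\min\{K,1/\nu\}\log_2\kappa$, which is absorbed by the second bound. Finally, $j\le5K+J$, so every trial has
\[
\iota\le\log\frac{48m}\delta+2\log(5K)+\frac{2J}{5K}.
\]
The terms $\sigma^2\iota/\alpha^2$ therefore sum to at most $O(K\sigma^2\log(mK/\delta)/\gamma^2)+2J\sigma^2/\alpha^2$. The last summand is at most $2M$.
\end{proof}

\section{Acceleration}\label{sec:accel}

From a point of margin $\gamma/4$, safety costs only a constant factor. We run trials with decreasing target margins and a small positive objective weight. These trials are long enough that they do not abort.

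\begin{algorithm}[ht]
\caption{Safe Accelerated Descent}\label{alg:descent}
\begin{algorithmic}
\STATE {\bfseries Input:} A point $x$ with $g(x)\le-\gamma/4$.
\STATE $I\gets\lceil\log_2(14B/\eps)\rceil$.
\FOR{$j=0$ {\bfseries to} $I$}
\STATE $a\gets2^{-j}\gamma$, \ $p\gets2^{j-I-2}\delta$. Define $\alpha,\iota,M$ by (\ref{eq:params}).
\STATE $n\gets\lceil\max\{30M,\ \sigma^2\iota/\alpha^2\}\rceil$.
\STATE Run a trial from $(x,x)$ with $\rho=\gamma/(8000B)$ and $A=n/30$, obtaining $(x',w')$. Set $x\gets x'$.
\ENDFOR
\RETURN $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:descent}
Algorithm \ref{alg:descent} makes $O(N(\beps))$ queries. With probability at least $1-\delta/2$, all of them are feasible, and the output is feasible and satisfies $f(x)-f^\star\le\eps$.
\end{theorem}
\begin{proof}
Put $\Lambda=B/\gamma$. We first note that
\begin{equation}\label{eq:penalty}
f(x)-f^\star\ge-\Lambda\, g(x)^+\qquad(x\in X).
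\end{equation}
This is clear for feasible $x$. If $g(x)=v>0$, then $(\gamma x+v\bar x)/(\gamma+v)$ is feasible, and convexity gives $0\le\gamma(f(x)-f^\star)+vB$.

Each trial is admissible, because $A\ge M\ge1$ and $HA^{-\nu}\le\alpha M^{(1+\nu)/2}\le V$. It also has $\mu=4V$. We apply Theorem \ref{thm:trial} with $y=x^\star+(a/\gamma)(\bar x-x^\star)$, which satisfies $g(y)\le-a$ and $f(y)-f^\star\le\Lambda a$. The failure probabilities sum to at most $\delta/2$.

We claim that the trial with target $a$ starts from a point $x_0$ with
\[
g(x_0)\le-a/4,\qquad f(x_0)-f^\star\le28\Lambda a .
\]
This holds for $j=0$. Suppose it holds for some trial. Then $Ag(x_0)\le-an/120\le-31V$, so the trial is safe. Since $\rho\Lambda a=\alpha/2$, for all $t\le n$ we have
\[
\rho\big(A(f(x_0)-f^\star)+t(f(y)-f^\star)\big)\le V .
\]
Substituting this and $\frac\mu2\|w_0-y\|^2\le2V$ into (iii) gives
\begin{equation}\label{eq:descent}
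\rho A_t(f(x_t)-f^\star)+\tfrac9{10}C_t\le7V .
\end{equation}
By (ii), $A_tg(x_t)\le C_t$. So by (\ref{eq:penalty}), the first term of (\ref{eq:descent}) is at least $-C_t/8000$. Hence $C_t<10V$ for every $t$, and the trial is completed.

At $t=n$, inequality (\ref{eq:descent}) gives $f(x_n)-f^\star\le7\alpha/\rho=14\Lambda a$. Part (ii) gives $A_ng(x_n)\le-Aa/4-an+15V\le-A_na/4$. These two bounds imply the claim for the next target $a/2$. After the last trial, they show that the output is feasible and has error at most $14B2^{-I}\le\eps$.

To count queries, note that the last target is at least $\beps/28$. The values of $M$ grow by a factor of at least $\sqrt2$ per trial, so they sum to $O((H/\beps)^{2/(1+3\nu)})$. The remaining terms sum to
\[
O\Big(\frac{\sigma^2}{\beps^2}\sum_{k\ge0}4^{-k}\Big(k+\log\frac m\delta\Big)\Big)=O\Big(\frac{\sigma^2}{\beps^2}\log\frac m\delta\Big).\qedhere
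\]
\end{proof}

\begin{corollary}\label{cor:upper}
We have $\Tfree=O(N(\beps))$. If $\beta>0$ or $\nu>0$, then
\[
\Tsafe=O\Big(N(\beps)+P+\frac{\sigma^2}{\gamma^2}K\log K\Big).
\]
\end{corollary}
\begin{proof}
For $\Tsafe$, run Algorithm \ref{alg:escape} and then Algorithm \ref{alg:descent}, halting if the stated budget is exceeded.

For $\Tfree$, replace Algorithm \ref{alg:escape} by one trial from $(\xin,\xin)$. Take $a=\gamma$, $\rho=0$ and $p=\delta/2$, and choose $n$ and $A$ as in Algorithm \ref{alg:descent}. Since $n\ge M$, inequality (\ref{eq:progress}) rules out an abort. Part (ii) then gives $A_ng(x_n)\le-\gamma n+15V\le-A_n\gamma/4$.
\end{proof}

In the smooth case this lets us improve on an existing system without ever falling behind it, and with few changes of the deployed point.

\begin{corollary}\label{cor:incumbent}
Let $f,F_1,\dots,F_m$ be convex and $L$-smooth with $L\ge4\gamma$, observed through an oracle satisfying (\ref{eq:noise}). Set $g_i=F_i-F_i(\xin)$, and suppose that some point improves on $\xin$ by at least $\gamma$ in every $F_i$. Then with probability at least $1-\delta$, one can find a feasible $\eps$-optimal point while every query $z$ satisfies $F_i(z)\le F_i(\xin)$ for all $i$. The number of queries obeys the bound of Corollary \ref{cor:upper} with $\nu=1$ and $\beta=0$. Only $O(\sqrt{L/\beps})$ distinct points are queried.
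\end{corollary}
\begin{proof}
Pairing each query with one at $\xin$ gives an oracle for the $g_i$ with noise level $2\sigma$. For $\nu=1$ the bound of Corollary \ref{cor:upper} has the form $O(T_0+\sigma^2T_1)$, where $T_0=\sqrt{L/\beps}$ and $T_1$ does not depend on $\sigma$. Average $k=1+\lfloor\sigma^2T_1/T_0\rfloor$ answers for each request. By (\ref{eq:vector}), the algorithm then makes $O(T_0)$ requests, using $O(kT_0)=O(T_0+\sigma^2T_1)$ queries.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section we exclude degenerate parameters by assuming
\begin{equation}\label{eq:regime}
\min\{\kappa,\ \gamma/\beta,\ B/\eps,\ 1/\delta\}\ge10^4 .
\end{equation}
The \emph{points} of a run are its queries followed by its output.

Both parts of $P$ are proved on one instance. Let $X=[0,1/2]^2$ and $\xin=0$, and define the \emph{base instance} by
\[
f(x)=-B(x^{(1)}+x^{(2)}),\qquad g_i(x)=-\beta-2\gamma(x^{(1)}+x^{(2)})\quad(1\le i\le m).
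\]
Every point is feasible, and every $\eps$-optimal point has $\|x\|_\infty\ge1/4$.

A \emph{wall} is a convex function $\phi:[0,1/2]\to[0,\infty)$ with $\phi(0)=0$ that satisfies (\ref{eq:holder}). For $j\in\{1,2\}$, adding $\phi(x^{(j)})$ to one constraint gives another valid instance, since the point with $x^{(j)}=0$ and other coordinate $1/2$ still has margin at least $\gamma$. In that instance,
\begin{equation}\label{eq:wall}
x\text{ is infeasible if }x^{(j)}=\|x\|_\infty=u\text{ and }\phi(u)>\beta+4\gamma u .
\end{equation}
We place walls at the scales $\mathcal R=\{2^{-k}:k\in\mathbb N,\ 3\le k\le K/2\}$. By (\ref{eq:regime}) we have $K\ge13$, so $|\mathcal R|\ge K/4$. Every $R\in\mathcal R$ satisfies
\begin{equation}\label{eq:scale}
2R\le1/4,\qquad\beta\le\gamma R,\qquad\kappa R^\nu\ge\sqrt\kappa\ge20 .
\end{equation}

\subsection{Steep Walls}

A steep wall limits the speed of a safe algorithm even when there is no noise.

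\begin{theorem}\label{thm:steep}
Under (\ref{eq:regime}), $\Tsafe=\Omega(\kappa^{1/(1+\nu)}\min\{K,1/\nu\})$, even with an exact oracle. In particular, $\Tsafe=\infty$ if $\nu=\beta=0$.
\end{theorem}
\begin{proof}
Fix $R\in\mathcal R$ and let $h=(20R/\kappa)^{1/(1+\nu)}$. By (\ref{eq:scale}), $R/h=(\kappa R^\nu/20)^{1/(1+\nu)}\ge1$. Fix $r\in[R,2R-h]$ and set $\phi(u)=H((u-r)^+)^{1+\nu}$, with subgradient $0$ at $r$. We have $|\phi'(u)-\phi'(v)|\le(1+\nu)H|u-v|^\nu$, and integrating shows that $\phi$ is a wall. If $u=r+\lambda h$ with $\lambda\ge1$, then
\[
\phi(u)\ge\lambda Hh^{1+\nu}=20\lambda\gamma R>\gamma R+8\gamma R+4\lambda\gamma R\ge\beta+4\gamma u .
\]

Consider a safe algorithm and its first point $z$ with $\|z\|_\infty>r$. Let $E_j$ be the event that this point exists and $z^{(j)}=\|z\|_\infty\ge r+h$. Until $z$ is chosen, the answers are the same whether or not the wall is placed on coordinate $j$. With the wall, $E_j$ is a failure by (\ref{eq:wall}). So $E_j$ has probability at most $\delta$ on the base instance as well.

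On the base instance, the output has sup-norm at least $1/4\ge r+h$ with probability at least $1-\delta$. Hence with probability at least $1-3\delta$, some query has sup-norm in $(r,r+h)$. The interval $(R,2R)$ contains $\lfloor R/h\rfloor\ge R/(2h)$ disjoint intervals of this kind. The expected number of queries on the base instance is therefore at least
\[
\frac{1-3\delta}2\sum_{R\in\mathcal R}\Big(\frac{\kappa R^\nu}{20}\Big)^{\frac1{1+\nu}} .
\]
There are at least $\frac14\min\{K,1/\nu\}$ integers $k$ with $3\le k\le\min\{K/2,3/\nu\}$. Each gives a scale with $R^\nu\ge1/8$, and the theorem follows.
\end{proof}

\subsection{Gentle Walls}

A gentle wall can hide in the noise, and samples taken at one scale reveal nothing about a wall at the next. To quantify this, suppose $\sigma>0$ and $d\le2$. Let the oracle add independent $\mathcal N(0,\sigma^2/16)$ noise to the value and to each gradient coordinate of every constraint. This oracle satisfies (\ref{eq:noise}), since $\E\exp(\chi_3^2/8)=(4/3)^{3/2}<e$. The following lemma is a standard second-moment change of measure, stated for adaptive queries.

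\begin{lemma}\label{lem:measure}
Let $\Prob_0$ be the law of a run of bounded length on some instance. For $1\le i\le m$, let $\Prob_i$ be its law when $g_i$ alone is replaced by $g_i+\varphi$, where $\varphi^2+\|\nabla\varphi\|^2\le q^2$ on $X$. Call a query informative if $\varphi$ or $\nabla\varphi$ is nonzero there. Put $n=\sigma^2\log(m/\delta)/(64q^2)$. Let $E$ be an event determined by the run up to a stopping time, and suppose that on $E$ at most $n$ informative queries have been answered by that time. If $\Prob_i(E)\le\delta$ for all $i\ge1$, then $\Prob_0(E)\le2\delta^{1/4}$.
\end{lemma}
\begin{proof}
Let $Z_i$ be the product of the likelihood ratios of $\Prob_i$ to $\Prob_0$ over the first $\lfloor n\rfloor$ informative answers before the stopping time, or over all of them if there are fewer. Then $\E_0[Z_i\mathbf 1_E]=\Prob_i(E)\le\delta$.

Each factor has the form $\exp(\langle\theta,\zeta_i\rangle-\|\theta\|^2/2)$. Here $\theta$ is determined by the query and $\|\theta\|^2\le16q^2/\sigma^2$. Given the past, $\zeta_1,\dots,\zeta_m$ are independent standard Gaussian vectors under $\Prob_0$. The square and the reciprocal of a factor both have conditional mean $e^{\|\theta\|^2}$. Successive conditioning therefore gives
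\[
\E_0Z_i=1,\qquad \E_0[Z_iZ_k]=1\ \ (i\ne k),\qquad \max\{\E_0Z_i^2,\ \E_0Z_i^{-1}\}\le e^{16nq^2/\sigma^2}=(m/\delta)^{1/4}.
\]
If $m\le1/\delta$, then Cauchy--Schwarz gives $\Prob_0(E)^2\le\E_0[Z_1\mathbf 1_E]\,\E_0Z_1^{-1}\le\delta^{1/2}$. If $m>1/\delta$, then $\bar Z=\frac1m\sum_iZ_i$ has variance at most $m^{-1/2}$. In that case
\[
\Prob_0(E)\le\E_0[\bar Z\mathbf 1_E]+\E_0|\bar Z-1|\le\delta+m^{-1/4}\le2\delta^{1/4}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gentle}
Under (\ref{eq:regime}), $\Tsafe=\Omega(K\sigma^2\log(m/\delta)/\gamma^2)$.
\end{theorem}
\begin{proof}
Fix $R\in\mathcal R$, and define $\phi$ by $\phi(0)=0$ and $\phi'(u)=20\gamma\min\{1,(u-R)^+/R\}$. By (\ref{eq:scale}),
\[
|\phi'(u)-\phi'(v)|\le20\gamma\,(|u-v|/R)^\nu\le H|u-v|^\nu ,
\]
so $\phi$ is a wall. We have $\phi(2R)=10\gamma R>\beta+8\gamma R$, and $\phi'=20\gamma$ beyond $2R$. Hence $\phi(u)>\beta+4\gamma u$ for all $u\ge2R$. Also $\phi^2+(\phi')^2\le q^2$ with $q^2=500\gamma^2$. Let $n$ be as in Lemma \ref{lem:measure}.

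Stop the run when it first chooses a point $z$ with $\|z\|_\infty\ge2R$. Let $E_j$ be the event that this happens, that $z^{(j)}=\|z\|_\infty$, and that at most $n$ earlier queries have sup-norm in $(R,2R)$. For $\varphi(x)=\phi(x^{(j)})$, every earlier informative query has sup-norm in this interval. By (\ref{eq:wall}), a safe algorithm has $\Prob_i(E_j)\le\delta$ for all $i\ge1$. Lemma \ref{lem:measure} gives $\Prob_0(E_j)\le2\delta^{1/4}$ on the base instance.

On that instance, a point of sup-norm at least $2R$ is chosen with probability at least $1-\delta$. So with probability at least $1-\delta-4\delta^{1/4}\ge1/2$, more than $n$ queries have sup-norm in $(R,2R)$. These intervals are disjoint for distinct $R\in\mathcal R$. The expected number of queries is thus at least $|\mathcal R|n/2\ge Kn/8$.
\end{proof}

\subsection{The Minimax Complexity}

It remains to show that $N(\beps)$ queries are needed with or without safety. For the noiseless term we place a classical hard function inside a constraint \citep{nemirovski1983,guzman2015,diakonikolas2020}.

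\begin{theorem}\label{thm:free}
Under (\ref{eq:regime}), $\Tfree=\Omega(N(\beps))$.
\end{theorem}
\begin{proof}
For the statistical term, take $X=[0,1/2]$, $\xin=\bar x=0$, $f(x)=-Bx$ and $g_i(x)=4\gamma x-\gamma$. Let $E$ be the event that the output is at least $1/4-\eps/B$. A successful algorithm has $\Prob_0(E)\ge1-\delta>2\delta^{1/4}$. Now add $\varphi(x)=40\beps x$ to $g_i$. On $E$ the output is at least $1/8$, so the modified constraint is at least $-4\beps+5\beps>0$ there. Hence $\Prob_i(E)\le\delta$. By Lemma \ref{lem:measure} with $q^2=2000\beps^2$, the budget must exceed $\sigma^2\log(m/\delta)/(64q^2)$.

For the other term we use an exact oracle. Put
\[
k=\Big\lfloor\Big(\frac H{7168\,\beps}\Big)^{\frac2{1+3\nu}}\Big\rfloor\ge1,\qquad\eta=\frac1{56k^{3/2}},\qquad\theta=64\beps\sqrt k .
\]
Let $v_1,\dots,v_k$ be uniformly random orthonormal vectors in $\R^D$, where $D\ge k+2k^2/\eta^2$. Define
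\[
F_0(y)=\max_{j\le k}\big(\langle v_j,y\rangle-5j\eta\big),\qquad F(y)=\min_{y'}\Big(F_0(y')+\frac{\|y-y'\|^2}{2\eta}\Big).
\]
The Moreau envelope $F$ is convex, $1$-Lipschitz and $1/\eta$-smooth, and $F_0-\eta/2\le F\le F_0$. Its value and gradient at $y$ depend only on the restriction of $F_0$ to the ball of radius $\eta$ around $y$. Since $\|\nabla F(y)-\nabla F(y')\|\le2(\|y-y'\|/\eta)^\nu$ and $2\theta\eta^{-\nu}\le H$, the function $\theta F$ satisfies (\ref{eq:holder}).

Take $X=[0,1/2]\times\{y:\|y\|\le1/4\}$ and $\xin=\bar x=0$, with
\[
f(u,y)=-Bu,\qquad g_i(u,y)=4\gamma u-\gamma+\theta F(y).
\]
At $y=-\sum_jv_j/(4\sqrt k)$ we have $\theta F(y)\le-16\beps$, so $u=1/4+4\eps/B$ is feasible. If instead $|\langle v_k,y\rangle|\le\eta$, then $\theta F(y)\ge-7k\eta\theta=-8\beps$, and feasibility forces $u\le1/4+2\eps/B$. No such point is both feasible and $\eps$-optimal.

Consider an algorithm with fewer than $k$ queries, and denote its points by $(u_t,y_t)$. Run it against a modified oracle that answers the $t$th query using only the terms $j\le t$ of $F_0$. Then $y_t$ depends only on $v_1,\dots,v_{t-1}$ and the algorithm's randomness. So $\E\langle v_j,y_t\rangle^2\le1/(D-k)$ for $j\ge t$. By Markov's inequality and a union bound, with probability at least $1/2$ we have $|\langle v_j,y_t\rangle|\le\eta$ for all $j\ge t$.

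On this event, the terms $j>t$ of $F_0$ lie strictly below the $t$th term throughout the ball of radius $\eta$ around $y_t$. The modified run therefore coincides with the true run, and its output fails. Hence for some fixed choice of $v_1,\dots,v_k$, the algorithm fails with probability at least $1/2$.
\end{proof}

\begin{corollary}\label{cor:main}
Assume (\ref{eq:regime}). Then $\Tfree=\Theta(N(\beps))$. If $\nu=\beta=0$, then $\Tsafe=\infty$. Otherwise, provided that $\sigma=0$ or $K\le m/\delta$,
\[
\Tsafe=\Theta\Big(\Tfree+\Big(\frac H\gamma\Big)^{\frac1{1+\nu}}\min\Big\{K,\frac1\nu\Big\}+K\,\frac{\sigma^2}{\gamma^2}\log\frac m\delta\Big).
\]
\end{corollary}
\begin{proof}
The lower bounds are Theorems \ref{thm:steep}, \ref{thm:gentle} and \ref{thm:free}, together with $\Tsafe\ge\Tfree$. The upper bounds are Corollary \ref{cor:upper}, whose last term is at most $P$ under either proviso.
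\end{proof}

The walls of Theorem \ref{thm:steep} with $\beta=0$ have $g_i(\xin)=0$, so they are constraints of the kind considered in Corollary \ref{cor:incumbent}. That corollary therefore has no analog for functions that are merely Lipschitz, even with one metric, two dimensions and no noise.

\section{Conclusion}

Safe convex optimization costs as much as unrestricted optimization, plus a one-time charge for moving away from the boundary. At each distance scale the algorithm must obey a speed limit and pass a new statistical test. H\"older-continuous gradients make the number of relevant scales finite, which is why they permit a boundary start. After this charge is paid, the optimal rates, including acceleration, are available with every query feasible.

One small gap remains. For noisy problems with $K>m/\delta$, our upper bound has $\log(mK/\delta)$ where the lower bound has $\log(m/\delta)$. This can occur only when $\beta<2^{-m/\delta}\gamma$. Our algorithms also use the problem parameters and solve a strongly convex subproblem after each query. It would be useful to know whether explicit gradient steps attain the same bounds.

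\end{document}
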